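\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tran}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}

\title{Nonlinear relaxation systems and\\ monotone Hankel operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the monotone Hankel operators of time-invariant systems, assuming
demicontinuity on $L_2$ but no linearity, reciprocity or state space model.
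Each is the sum of a skew-adjoint linear Hankel operator and a bank of first
order lags with monotone, positively homogeneous readouts. For one-port systems,
monotonicity alone therefore implies cyclic monotonicity and the existence of a
convex potential. For multi-port systems, we characterize $k$-cyclic
monotonicity for every $k$. The equivalence between relaxation and cyclic
monotonicity for LTI systems is the linear case with $k=\infty$.
\end{abstract}

\section{Introduction}

An LTI system is of relaxation type when its impulse response is a superposition
of decaying exponentials with symmetric, positive semidefinite weights. RC
networks and viscoelastic materials are the standard examples
\cite{Meixner,Willems}. Chaffey, van Waarde and Sepulchre \cite{CWS} proved that
a stable, finite-dimensional LTI system with symmetric, positive semidefinite
feedthrough is of this type exactly when its Hankel operator is cyclic monotone.
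By Rockafellar's theorem \cite{Rockafellar}, the Hankel operator then has a
convex potential, which they identified with the storage of Willems. They
proposed cyclic monotonicity as a route to nonlinear relaxation.

The linear theory is well developed beyond finite dimensions. Positive
self-adjoint Hankel operators were described by Yafaev \cite{Yafaev} and by
Adamo, Neeb and Schober \cite{ANS} in the scalar case, and by Schober
\cite[Prop.~2.1.2]{Schober} in the operator-valued case. Donchev, Shali and
Sepulchre \cite{DSS} extended the theorem of \cite{CWS} to spatially invariant
systems. All of these results concern linear, self-adjoint operators.

For nonlinear systems, several definitions have been put forward. Sepulchre
\emph{et al.} \cite{SCFH} derive the memory functional from a convex potential,
van der Schaft \cite{vdS} uses gradient realizations, and Shali and Sepulchre
\cite{SS} ask that ordered past inputs produce a completely monotonic difference
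of outputs. These works do not determine which nonlinear systems have a monotone
Hankel operator.

In this paper, we answer that question. We remove linearity and finite dimension
from the theorem of \cite{CWS}, and we replace its inequalities along cycles of
every length by the inequality for \emph{two} inputs. Our main result is that
this inequality already forces the structure of relaxation: apart from a linear
skew-adjoint term, the operator is that of a bank of uncoupled first order lags,
each read out through a monotone, positively homogeneous map. With one port, a
monotone Hankel operator is consequently cyclic monotone. For linear one-ports
this is immediate, since their Hankel operators are self-adjoint. For nonlinear
one-ports it is a global phenomenon, which fails if monotonicity is only assumed
on a ball. With several ports, each cycle length gives a different class of
systems, and we describe all of them.

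The main difficulty is that a monotone operator has no potential in general, and
its derivative has no symmetry. Time invariance yields a family of inequalities
in one direction of time. In the cyclic monotone case, symmetry would yield the
other direction. We obtain it instead by showing that any past input can be
moved further into the past, at the price of a very large norm, with almost no
effect on the increments of the operator.

Section~\ref{sec:prelims} collects definitions and the two classical theorems on
which the proof rests. Section~\ref{sec:main} states and proves the
classification. Section~\ref{sec:cyclic} treats longer cycles and storage
functionals, and gives examples which delimit the results.
Section~\ref{sec:conclusions} concludes, and four auxiliary lemmas are proved in
the Appendix.

\section{Preliminaries}\label{sec:prelims}

\subsection{Hankel operators}

Let $\hil:=L_2(\R_{\geq0},\R^m)$, where $m<\infty$ is the number of ports. Weak
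convergence is written $\weak$, the Euclidean norm is $|\cdot|$, and
$e_1,\dots,e_m$ is the standard basis of $\R^m$. A past input $\bar u$ is
represented by $u(\tau):=\bar u(-\tau)$. For $t\geq0$, the shift $S_t$ is given
by $(S_tu)(\tau):=u(\tau-t)$ for $\tau\geq t$, and zero otherwise. Its adjoint is
$(S_t^*y)(\tau)=y(\tau+t)$.

Let $\Gamma$ map the past input of a time-invariant system to its future output,
the future input being zero. Applying the same input $t$ seconds earlier
advances the output by $t$ seconds. As in \cite{SS,WS}, we use this property to
describe Hankel operators without reference to linearity.

\begin{definition}
A \emph{Hankel operator} is a map $\Gamma:\hil\to\hil$, not necessarily linear,
such that
\begin{equation}\label{eq:hankel}
\Gamma(S_tu)=S_t^*\Gamma(u)\quad\text{for all }u\in\hil,\ t\geq0.
\end{equation}
\end{definition}

Taking $u=0$ and $t\to\infty$ shows that $\Gamma(0)=0$. A system
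\begin{equation}\label{eq:lti}
\dot x=Ax+B\bar u,\qquad y=Cx+D\bar u,
\end{equation}
with $A$ Hurwitz and $m$ inputs and outputs, has the Hankel operator
$(\Gamma u)(t)=\int_0^\infty g(t+\tau)u(\tau)\dd\tau$, where $g(t):=Ce^{At}B$.
The feedthrough $D$ is not seen by $\Gamma$.

\subsection{Relaxation and banks of lags}

The system \eqref{eq:lti} is a \emph{relaxation system} if $D=D\tran\succeq0$ and
$g(t)=\sum_iG_ie^{-\lambda_it}$, with $\lambda_i>0$ and $G_i=G_i\tran\succeq0$.
Equivalent definitions are listed in \cite{CWS}.

A continuous function $\psi:[0,\infty)\to\R$ is \emph{completely monotonic} if
\begin{equation}\label{eq:cm}
\sum_{l=0}^n(-1)^l\binom nl\psi(t+lh)\geq0
\end{equation}
for all $t\geq0$, $h>0$ and $n=0,1,2,\dots$

\begin{theorem}[Bernstein \cite{Bernstein}, {\cite[Ch.~IV]{Widder}}]\label{thm:bernstein}
A continuous function $\psi$ on $[0,\infty)$ is completely monotonic if and only
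if $\psi(t)=\int e^{-\lambda t}\dd\nu(\lambda)$ for a finite positive measure
$\nu$ on $[0,\infty)$.
\end{theorem}

We will also use the fact that a signed measure is determined by its Laplace
transform, when this converges absolutely for all $t>0$.

For $u\in\hil$ and $\lambda>0$, put
$\hat u(\lambda):=\int_0^\infty e^{-\lambda\tau}u(\tau)\dd\tau$. This is the
present state of the lag $\dot x_\lambda=-\lambda x_\lambda+\bar u$, and
$\widehat{S_tu}(\lambda)=e^{-\lambda t}\hat u(\lambda)$. A positive Borel measure
$\mu$ on $(0,\infty)$ is a \emph{Carleson measure} if $\lap:u\mapsto\hat u$ is
bounded from $\hil$ to $L_2(\mu,\R^m)$ \cite{ANS,Schober}. Testing on exponentials
gives $\mu((0,\lambda])=O(\lambda)$. It follows that
$(\lap^*F)(t)=\int e^{-\lambda t}F(\lambda)\dd\mu(\lambda)$, with absolute
convergence for $t>0$. Thus $\lap^*$ is injective and $\lap$ has dense range.

\begin{definition}
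A \emph{readout} is a Borel map $f:(0,\infty)\times\R^m\to\R^m$ such that
$f(\lambda,\theta\xi)=\theta f(\lambda,\xi)$ for all $\theta\geq0$, and
$|f(\lambda,\xi)|\leq\kappa|\xi|$ for some constant $\kappa$. Given a Carleson
measure $\mu$, the associated \emph{bank of lags} is
\[
\Gamma_{\mu,f}(u)(t):=\int e^{-\lambda t}f(\lambda,\hat u(\lambda))\dd\mu(\lambda).
\]
\end{definition}

A bank maps $\hil$ into $\hil$, and satisfies \eqref{eq:hankel} by homogeneity of
$f$. It gives the free response of the lags $x_\lambda$ with output
$y=\int f(\lambda,x_\lambda)\dd\mu$. For $u,w\in\hil$,
\begin{equation}\label{eq:bank}
\ip{\Gamma_{\mu,f}(u)}{w}=\int f(\lambda,\hat u(\lambda))\tran\hat w(\lambda)\dd\mu(\lambda).
\end{equation}

\subsection{Monotone operators}

\begin{definition}
Let $k\geq2$. An operator $G$ on a real Hilbert space is \emph{$k$-cyclic
monotone} if
\[
\sum_{i=1}^k\ip{G(u_i)}{u_i-u_{i+1}}\geq0
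\]
for all $u_1,\dots,u_k$, where $u_{k+1}:=u_1$. It is \emph{monotone} if this holds
for $k=2$, and \emph{cyclic monotone}, or $\infty$-cyclic monotone, if it holds
for every $k$. A readout $f$ has one of these properties if every
$f(\lambda,\cdot)$ does.
\end{definition}

Here $k$ counts the points of the cycle, and the condition becomes stronger as
$k$ grows. A matrix is $k$-cyclic monotone if and only if its numerical range
lies in the closed sector $|\arg z|\leq\pi/k$ \cite{Asplund}. For $k=\infty$,
this means that it is symmetric and positive semidefinite.

An operator $G:\hil\to\hil$ is \emph{demicontinuous} if $u_n\to u$ implies
$G(u_n)\weak G(u)$. Weakly convergent sequences are bounded, so such an operator
is bounded on compact sets and near each point, and $(u,w)\mapsto\ip{G(u)}{w}$ is
continuous. For a single-valued monotone operator defined on all of $\hil$,
demicontinuity is equivalent to maximal monotonicity \cite{BC}.

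\begin{theorem}[DePrima and Richard \cite{DR}]\label{thm:dr}
Let $T$ be a bounded linear operator on a complex Hilbert space. If
$\operatorname{Re}\ip{T^nz}{z}\geq0$ for all $z$ and all $n\geq1$, then $T$ is
self-adjoint and positive semidefinite.
\end{theorem}

By complexification, the same holds on a real Hilbert space.

\section{Relaxation and monotonicity}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a demicontinuous Hankel operator on $\hil$. The following are
equivalent.
\begin{enumerate}
\item $\Gamma$ is monotone.
\item For all $u,w\in\hil$, the function
\[
\psi_{u,w}(t):=\ip{\Gamma(u)-\Gamma(w)}{S_t(u-w)}
\]
is completely monotonic.
\item $\Gamma=L+\Gamma_{\mu,f}$, where $L=-L^*$ is a bounded linear Hankel
operator, $\mu$ is a Carleson measure and $f$ is a monotone readout.
\end{enumerate}
\end{theorem}

If 3) holds, then $\ip{Lv}{v}=0$ and \eqref{eq:bank} give 1). We prove that 1)
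implies 2) in Sections~\ref{sec:pairs} and~\ref{sec:cm}, and that 2) implies 3) in
Section~\ref{sec:construction}.

\subsection{Positive pairs}\label{sec:pairs}

\begin{definition}
Let $G:\hil\to\hil$ be demicontinuous. An ordered pair $(v,w)$ of signals is
\emph{positive for $G$} if
\[
\ip{G(x+cv)-G(x)}{w}\geq0\quad\text{for all }x\in\hil,\ c\geq0.
\]
\end{definition}

The positive pairs form a closed set. With one entry fixed, they are preserved
by nonnegative linear combinations in the other; for the first entry, this
follows by telescoping. Monotonicity says that every pair $(v,v)$ is positive.

\begin{lemma}\label{lem:forward}
If $\Gamma$ is a monotone, demicontinuous Hankel operator, then $(S_av,S_bv)$ is
positive for $\Gamma$ whenever $0\leq a\leq b$ and $v\in\hil$.
\end{lemma}

\begin{proof}
Let $z:=cS_av$ with $c>0$, and $t:=(b-a)/2$. By \eqref{eq:hankel} and
monotonicity,
\begin{multline*}
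\ip{\Gamma(x+z)-\Gamma(x)}{S_{2t}z}\\
=\ip{\Gamma(S_tx+S_tz)-\Gamma(S_tx)}{S_tz}\geq0.
\end{multline*}
Since $S_{2t}z=cS_bv$, the claim follows.
\end{proof}

The central step of the paper is to remove the restriction $a\leq b$.

\begin{proposition}\label{prop:two-sided}
If $\Gamma$ is a monotone, demicontinuous Hankel operator, then $(S_av,S_bv)$ is
positive for $\Gamma$ for all $a,b\geq0$ and $v\in\hil$.
\end{proposition}

The proof needs two lemmas. The first supplies derivatives by averaging over a
Hilbert cube, a standard device in differentiability theory \cite[Ch.~6]{BL}.

\begin{lemma}\label{lem:average}
Let $G:\hil\to\hil$ be demicontinuous, and let $E\subseteq\hil$ be the linear span
of a countable set. There are maps $G_\eta:\hil\to\hil$, $0<\eta\leq1$, with the
following properties.
\begin{enumerate}
\item $G_\eta(x)\weak G(x)$ as $\eta\to0$, and the $G_\eta$ are uniformly bounded
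on compact sets.
\item For $x,w\in\hil$, the function $v\mapsto\ip{G_\eta(x+v)}{w}$ is smooth on
each finite-dimensional subspace of $E$. In particular,
\[
K_{x,\eta}(v,w):=\frac{\mathrm d}{\mathrm dc}\Big|_{c=0}\ip{G_\eta(x+cv)}{w}
\]
is a bilinear form on $E$.
\item If $v,w\in E$ and $(v,w)$ is positive for $G$, then
$K_{x,\eta}(v,w)\geq0$ for all $x$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1,v_2,\dots$ span $E$, with $\norm{v_j}\leq1$. Let $\zeta_j$ be independent
random variables with a smooth density supported in $[-1,1]$. Then
$X:=\sum_j2^{-j}\zeta_jv_j$ takes values in a compact set, and we may define
$G_\eta$ by $\ip{G_\eta(x)}{w}:=\mathbb E\ip{G(x+\eta X)}{w}$. Boundedness of $G$
on compact sets and dominated convergence give 1). The function
$(c_1,\dots,c_N)\mapsto\ip{G_\eta(x+\sum_jc_jv_j)}{w}$ is the convolution of a
continuous function, obtained by averaging over the $\zeta_j$ with $j>N$, with a
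smooth density of compact support. This gives 2). The inequality defining a
positive pair holds at every base point, so it survives averaging. This gives 3).
\end{proof}

The second lemma identifies translations which are asymptotically invisible to
the increments of $G$. Their norms need not be bounded.

\begin{lemma}\label{lem:invisible}
Let $G:\hil\to\hil$ be monotone and demicontinuous. Let $T$ be a linear isometry
such that $(w,Tw)$ and $(Tw,w)$ are positive for $G$ for every $w$, and put
$R:=(I+T/2)^{-1}$. Then, for all $u\in T\hil$ and $x,y\in\hil$,
\[
G(x-R^nu)-G(y-R^nu)\weak G(x)-G(y).
\]
\end{lemma}

\begin{proof}
Write $u=Tv$ and $w_j:=R^jv$. Apply Lemma~\ref{lem:average} to the span $E$ of
the $w_j$, $j\geq0$. Fix any $x$ and $\eta$, let $p$ be the symmetric part of
$K_{x,\eta}$, and write $p(w):=p(w,w)$. Then $p(w)\geq0$ for $w\in E$, and
$p(w,Tw)\geq0$ whenever $w,Tw\in E$.

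We first apply the usual estimate for iterated resolvents \cite{BrL} to the form
$p$. For $j\geq1$, let $d_j:=w_{j-1}-w_j=\frac12Tw_j$. Expanding
$w_{j-1}=w_j+\frac12Tw_j$ and $d_j=d_{j+1}+\frac12Td_{j+1}$ gives
\[
p(w_{j-1})\geq p(w_j)+p(d_j),\qquad p(d_j)\geq p(d_{j+1}).
\]
Hence $np(d_n)\leq p(v)$. Note that $R^nu=2d_n$, and define
\[
\delta_n:=\frac2{\sqrt n},\quad\alpha_n:=\delta_nv-R^nu,\quad
\beta_n:=\delta_nv+R^nu.
\]
Then $p(\alpha_n,\beta_n)=\delta_n^2p(v)-4p(d_n)\geq0$. The vectors $\alpha_n$ and
$\beta_n$ do not depend on $x$ or $\eta$.

Fix $c\in\R$, and let $\alpha:=2c\alpha_n$ and $\beta:=2c\beta_n$. We have shown
that $K_{z,\eta}(\alpha,\beta)+K_{z,\eta}(\beta,\alpha)\geq0$ for every $z$.
Integrate this over $z=x+r\alpha+s\beta$, $(r,s)\in[0,1]^2$, and let $\eta\to0$:
\begin{multline*}
\int_0^1\ip{G(x+\alpha+s\beta)-G(x+s\beta)}{\beta}\dd s\\
+\int_0^1\ip{G(x+r\alpha+\beta)-G(x+r\alpha)}{\alpha}\dd r\geq0.
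\end{multline*}
Put $x':=x+\alpha+\beta$. By monotonicity,
\begin{align*}
\ip{G(x+\alpha+s\beta)}{\beta}&\leq\ip{G(x')}{\beta},\\
\ip{G(x+r\alpha+\beta)}{\alpha}&\leq\ip{G(x')}{\alpha},\\
\ip{G(x+s\beta)}{\beta}&\geq\ip{G(x)}{\beta}.
\end{align*}
Substituting these bounds gives
\[
\int_0^1\!\ip{G(x+r\alpha)-G(x)}{\alpha}\dd r\leq\ip{G(x')-G(x)}{x'-x}.
\]
The integrand is nonnegative and nondecreasing, so the integral is at least half
of the integrand's value at $r=1/2$. As $x'-x=4c\delta_nv$, we obtain, for every
$x$,
\begin{align}
0&\leq\ip{G(x+c\alpha_n)-G(x)}{c\alpha_n}\notag\\
&\leq\ip{G(x+4c\delta_nv)-G(x)}{4c\delta_nv}.\label{eq:null}
\end{align}

Let $G_n(x):=G(x-\delta_nv)$. Applying \eqref{eq:null} at $x-\delta_nv$ shows that
$\ip{G_n(x+c\alpha_n)-G_n(x)}{\alpha_n}\to0$ for all $x$ and $c$. Since
$G_n(x+\alpha_n)=G(x-R^nu)$, the result follows from Lemma~\ref{lem:null} in the
Appendix.
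\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two-sided}]
By Lemma~\ref{lem:forward}, it suffices to show that $(S_sv,v)$ is positive for
all $s>0$ and $v\in\hil$. Fix $t>0$, let $G:=S_t^*\Gamma$, and define the
continuous function
\[
\Phi(x):=\ip{G(x+S_sv)-G(x)}{v}.
\]
By \eqref{eq:hankel} and Lemma~\ref{lem:forward},
\[
\Phi(S_sx)=\ip{\Gamma(x+v)-\Gamma(x)}{S_{s+t}v}\geq0.
\]
Choose an integer $N$ with $s/N\leq t$, and put $T:=S_{s/N}$. Thus $\Phi\geq0$ on
$T^N\hil$. A pair $(w,w')$ is positive for $G$ exactly when $(w,S_tw')$ is
positive for $\Gamma$. Lemma~\ref{lem:forward} and $s/N\leq t$ therefore show that
$G$ and $T$ satisfy the hypotheses of Lemma~\ref{lem:invisible}.

Suppose that $\Phi\geq0$ on $T^{j+1}\hil$ for some $j\geq1$, and let
$u\in T^j\hil$. Then
\[
u-R^nu=\frac12T\sum_{i=1}^nR^iu\in T^{j+1}\hil,
\]
and $\Phi(u-R^nu)\to\Phi(u)$ by Lemma~\ref{lem:invisible}. Hence $\Phi\geq0$ on
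$T^j\hil$. By downward induction, $\Phi\geq0$ on $S_{s/N}\hil$. The union of these
subspaces over large $N$ is dense, so $\Phi\geq0$ on $\hil$. Letting $t\to0$ gives
$\ip{\Gamma(x+S_sv)-\Gamma(x)}{v}\geq0$ for all $x$ and $v$. Replacing $v$ by $cv$
completes the proof.
\end{proof}

\subsection{Complete monotonicity}\label{sec:cm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, 1) implies 2)]
Fix $h>0$ and let $T:=S_h$. We claim that $(Pz,Qz)$ is positive for $\Gamma$
whenever $z\in\hil$ and
\begin{equation}\label{eq:family}
P,Q\in\{T^i,\ T^i(I-T):i\geq0\}.
\end{equation}
For $0<r<1$, let $z':=(I-rT)z$. Both $T^iz=\sum_{l\geq0}r^lT^{i+l}z'$ and
$T^i(I-rT)z=T^iz'$ lie in the closed convex cone generated by the shifts of $z'$.
By Proposition~\ref{prop:two-sided}, any two elements of this cone form a positive
pair. Letting $r\to1$ proves the claim.

Let $v:=u-w$, and apply Lemma~\ref{lem:average} to $\Gamma$ and the span $E$ of
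the $T^jv$, $j\geq0$. By the claim, each $K_{x,\eta}$ satisfies the hypothesis of
Lemma~\ref{lem:bilinear} in the Appendix. It follows that
\begin{multline*}
\ip{\Gamma_\eta(u)-\Gamma_\eta(w)}{(I-T)^nv}\\
=\int_0^1K_{w+cv,\eta}\big(v,(I-T)^nv\big)\dd c\geq0.
\end{multline*}
As $\eta\to0$, this becomes \eqref{eq:cm} for $\psi_{u,w}$ at $t=0$. For $t>0$,
apply the same argument to $S_t^*\Gamma$, which is a demicontinuous Hankel
operator, and is monotone by Lemma~\ref{lem:forward}. Finally, $\psi_{u,w}$ is
continuous because the shifts are strongly continuous.
\end{proof}

\subsection{Construction of the bank}\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}, 2) implies 3)]
Call a function of $t\geq0$ \emph{representable} if it is the Laplace transform of
a finite signed measure on $(0,\infty)$. Each $\psi_{u,w}$ tends to zero at
infinity, so by Theorem~\ref{thm:bernstein} it is representable by a positive
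measure. Hence
\begin{multline}\label{eq:polar}
\ip{\Gamma(u)}{S_tw}+\ip{\Gamma(w)}{S_tu}\\
=\psi_{u,0}(t)+\psi_{w,0}(t)-\psi_{u,w}(t)
\end{multline}
is representable for all $u,w$.

\emph{Step 1: the skew part.}
Let $b_i(\tau):=e^{-\tau}e_i$, so that $\hat b_i(\lambda)=e_i/(1+\lambda)$. The
signals $S_sb_i$, $s\geq0$, are linearly independent, as their jumps show. Let
$\mathcal S$ be their real span, and let $\mathcal D\subset\mathcal S$ be the
countable set of combinations with rational coefficients and rational shifts. If
$y$ is orthogonal to $\mathcal D$, then $\int_s^\infty e^{-\tau}y(\tau)\dd\tau=0$
for all $s$, so $y=0$. Thus $\mathcal D$ is dense in $\hil$.

Define a bilinear form $\ell$ on $\mathcal S$ by
\begin{multline*}
\ell(S_sb_j,S_tb_i)\\
:=\tfrac12\ip{\Gamma(b_j)}{S_{s+t}b_i}-\tfrac12\ip{\Gamma(b_i)}{S_{s+t}b_j}.
\end{multline*}
It is skew, and $\ell(S_tu,w)=\ell(u,S_tw)$. In particular,
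$\ell(v,S_tv)=\ell(S_{t/2}v,S_{t/2}v)=0$. We claim that, for $u\in\mathcal S$,
\begin{equation}\label{eq:rep}
t\mapsto\ip{\Gamma(u)}{S_tb_i}-\ell(u,S_tb_i)
\end{equation}
is representable. By \eqref{eq:polar}, it is enough to check this for
$\ip{\Gamma(b_i)}{S_tu}+\ell(u,S_tb_i)$. That expression is linear in $u$, and for
$u=S_sb_j$ it equals
\[
\tfrac12\ip{\Gamma(b_j)}{S_{s+t}b_i}+\tfrac12\ip{\Gamma(b_i)}{S_{s+t}b_j},
\]
which is representable by \eqref{eq:polar}.

Choose a finite positive measure $\sigma$ on $(0,\infty)$ with respect to which
the countably many measures representing \eqref{eq:rep}, for $u\in\mathcal D$ and
$1\leq i\leq m$, are absolutely continuous. Write their densities as
$e_i\tran F_u(\lambda)/(1+\lambda)$, with $F_u$ Borel and $F_0=0$. By linearity in
$w$, for $u\in\mathcal D$ and $w\in\mathcal S$,
\begin{equation}\label{eq:spectral}
\ip{\Gamma(u)}{w}=\ell(u,w)+\int F_u\tran\hat w\dd\sigma.
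\end{equation}

\emph{Step 2: the relation at each $\lambda$.}
Outside a single $\sigma$-null set, the following hold for all
$u,w\in\mathcal D$, all rational $s\geq0$ and all $i,j$:
\begin{gather}
(F_u-F_w)\tran(\hat u-\hat w)\geq0,\label{eq:F1}\\
F_{S_su}=e^{-\lambda s}F_u,\label{eq:F2}\\
e_i\tran F_{b_j}=e_j\tran F_{b_i}.\label{eq:F3}
\end{gather}
Each follows from uniqueness of Laplace transforms. For \eqref{eq:F1}, the left
side is, by \eqref{eq:spectral}, the density of the measure representing
$\psi_{u,w}$. For \eqref{eq:F2}, replacing $u$ by $S_su$ in \eqref{eq:rep}
replaces $t$ by $t+s$. For \eqref{eq:F3}, the function \eqref{eq:rep} with $u=b_j$
is symmetric in $i$ and $j$.

Fix $\lambda$ outside the null set. The set
\[
\mathcal G_\lambda:=\{(\hat u(\lambda),F_u(\lambda)):u\in\mathcal D\}
\]
is monotone by \eqref{eq:F1}, and its domain contains $\Q^m/(1+\lambda)$. By
Lemma~\ref{lem:dense} in the Appendix, it has a unique maximal monotone extension
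$M_\lambda$, which is closed and has domain $\R^m$.

Let $\theta=e^{-\lambda s}$ with $s\geq0$ rational. By \eqref{eq:F2},
$\theta\mathcal G_\lambda\subseteq\mathcal G_\lambda$. Both $M_\lambda$ and
$\theta M_\lambda$ are therefore maximal monotone extensions of
$\theta\mathcal G_\lambda$, whose domain is dense, so they coincide. These numbers
$\theta$ and their inverses are dense in $(0,\infty)$. As $M_\lambda$ is closed,
$\theta M_\lambda=M_\lambda$ for every $\theta>0$.

Now $(\pm e_j,(1+\lambda)F_{\pm b_j}(\lambda))\in M_\lambda$, and \eqref{eq:F3}
holds, so Lemma~\ref{lem:cone} in the Appendix applies. It shows that
$\varphi_\lambda(\xi):=\xi\tran y$ is independent of the choice of
$(\xi,y)\in M_\lambda$, and that
\begin{equation}\label{eq:growth}
|y|\leq30m\,a(\lambda)|\xi|\quad\text{for all }(\xi,y)\in M_\lambda,
\end{equation}
where $a(\lambda):=\sum_j\big(\varphi_\lambda(e_j)+\varphi_\lambda(-e_j)\big)$.
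The function $a$ is Borel, being determined by the $F_{\pm b_j}$. We set $a:=0$ on
the null set.

\emph{Step 3: the measure and the readout.}
Let $\mathrm d\mu:=a\dd\sigma$. By \eqref{eq:spectral},
\[
\ip{\Gamma(u)}{u}=\int\varphi_\lambda(\hat u(\lambda))\dd\sigma,\qquad u\in\mathcal D.
\]
The right side is homogeneous of degree two under positive rational scaling, and
$\Gamma$ is bounded near zero. Hence $\ip{\Gamma(u)}{u}\leq c_0\norm u^2$ on
$\mathcal D$, for some $c_0$. Let $\omega$ be a scalar signal with
$\omega e_1\in\mathcal D$. Summing over the inputs $u=\pm\omega e_j$ gives
$\int\hat\omega^2\dd\mu\leq2mc_0\norm\omega^2$. By density and Fatou's lemma, this
extends to every scalar $L_2$ signal. Thus $\mu$ is a Carleson measure.

Where $a(\lambda)>0$, let $a(\lambda)f(\lambda,\xi)$ be the element of least norm
in $M_\lambda(\xi):=\{y:(\xi,y)\in M_\lambda\}$. Elsewhere, let $f:=0$. By
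Lemma~\ref{lem:dense}, $M_\lambda(\xi)$ is defined by countably many linear
inequalities whose coefficients are Borel in $(\lambda,\xi)$. Its element of least
norm is the limit of the least norm solutions of the first $n$ inequalities, and
these are semialgebraic functions of the coefficients. So $f$ is Borel. By Step~2
it is a monotone readout, with $\kappa=30m$. Moreover,
$a(\lambda)f(\lambda,\xi)\in M_\lambda(\xi)$ for all $\lambda$ outside the null
set, by \eqref{eq:growth} in the case $a(\lambda)=0$.

\emph{Step 4: identification.}
By \eqref{eq:spectral}, \eqref{eq:growth} and the Carleson property,
$|\ell(u,w)|\leq c_1\norm w$ for all $w\in\mathcal D$ and all sufficiently small
$u\in\mathcal D$. Hence there is a bounded linear operator $L$ with
$\ell(u,w)=\ip{Lu}{w}$ on $\mathcal D\times\mathcal D$. It is skew-adjoint, and it
satisfies \eqref{eq:hankel} for rational $t$, hence for all $t$. By continuity,
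\[
\ip{\Gamma(u)-Lu}{w}=\int F_u\tran\hat w\dd\sigma,\qquad u\in\mathcal D,\ w\in\hil.
\]
Fix $x\in\hil$, and let $y:=Lx+\Gamma_{\mu,f}(x)$. For $u\in\mathcal D$,
monotonicity of $M_\lambda$ gives
\[
\ip{y-\Gamma(u)}{x-u}=\int\big(af(\lambda,\hat x)-F_u\big)\tran(\hat x-\hat u)\dd\sigma\geq0.
\]
By demicontinuity, the left side is nonnegative for every $u\in\hil$. Following
Minty \cite{Minty}, take $u=x-cw$, divide by $c>0$ and let $c\to0$. Then
$\ip{y-\Gamma(x)}{w}\geq0$ for all $w$, so $\Gamma(x)=y$.
\end{proof}

\section{Cyclic monotonicity and intrinsic storages}\label{sec:cyclic}

Theorem~\ref{thm:main} concerns cycles of length two. We now show that cycles of
length three absorb the skew term into the bank, and that every longer cycle is a
condition on the readout alone.

\begin{theorem}\label{thm:cyclic}
Let $3\leq k\leq\infty$. A demicontinuous Hankel operator $\Gamma$ is $k$-cyclic
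monotone if and only if $\Gamma=\Gamma_{\mu,f}$ for a Carleson measure $\mu$ and a
$k$-cyclic monotone readout $f$.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:bank}. For necessity, write
$\Gamma=L+\Gamma_{\mu,f}$ as in Theorem~\ref{thm:main}. The cycle $(u,w,0)$ gives
\begin{align*}
\ip{Lu}{w}&\leq\ip{\Gamma_{\mu,f}(u)}{u-w}+\ip{\Gamma_{\mu,f}(w)}{w}\\
&\leq\kappa\big(\norm{\lap u}^2+\norm{\lap u}\norm{\lap w}+\norm{\lap w}^2\big).
\end{align*}
Replacing $(u,w)$ by $(\pm cu,w/c)$ and optimizing over $c>0$ yields
$|\ip{Lu}{w}|\leq3\kappa\norm{\lap u}\norm{\lap w}$. As $\lap$ has dense range,
$L=\lap^*J\lap$ for a bounded skew-adjoint operator $J$ on $L_2(\mu,\R^m)$. By
\eqref{eq:hankel}, $J$ commutes with multiplication by $e^{-\lambda}$. It then
commutes with the spectral projections of this operator, which are the
multiplications by indicators of Borel sets. So $J$ is multiplication by a
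bounded Borel function $J(\lambda)$ with skew-symmetric matrix values. Adding
$J(\lambda)\xi$ to $f(\lambda,\xi)$, we may assume that $L=0$, with $f$ still a
monotone readout.

Let $k$ be finite. For $\xi_1,\dots,\xi_k\in\Q^m$, with $\xi_{k+1}:=\xi_1$, define
\[
\gamma(\lambda):=\sum_{i=1}^kf(\lambda,\xi_i)\tran(\xi_i-\xi_{i+1}).
\]
Let $P$ be a polynomial which is nonnegative on $[0,1]$. The cycle of inputs
$u_i:=P(S_1)(e^{-\tau}\xi_i)$ gives
\[
\int P(e^{-\lambda})^2\,\frac{\gamma(\lambda)}{(1+\lambda)^2}\dd\mu(\lambda)\geq0.
\]
Here $\gamma$ is bounded and $(1+\lambda)^{-2}\dd\mu$ is finite. The functions
$P^2$ approximate every nonnegative continuous function on $[0,1]$ uniformly, so
$\gamma\geq0$ almost everywhere. After setting $f$ to zero on a null set, every
$f(\lambda,\cdot)$ is $k$-cyclic monotone on $\Q^m$.

Now take any cycle $\xi_1,\dots,\xi_k\in\R^m$, and suppress $\lambda$. Choose
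$d_i^n\to\xi_{i+1}-\xi_i$ such that $\xi_i^n:=\xi_i+d_i^n/n$ is rational. By
monotonicity and local boundedness of $f$,
\begin{align*}
\sum_if(\xi_i)\tran d_i^n&\leq\sum_if(\xi_i^n)\tran d_i^n\\
&=\sum_if(\xi_i^n)\tran(\xi_{i+1}^n-\xi_i^n)+o(1)\leq o(1).
\end{align*}
Letting $n\to\infty$ proves the cycle inequality on $\R^m$. For $k=\infty$, apply
this argument to the same $f$ for each finite length.
\end{proof}

For the system \eqref{eq:lti}, we obtain the following statement. Together with
the condition $D=D\tran\succeq0$, its case $k=\infty$ is the main theorem of
\cite{CWS}.

\begin{corollary}\label{cor:lti}
Let $3\leq k\leq\infty$. The Hankel operator of \eqref{eq:lti} is $k$-cyclic
monotone if and only if $g(t)$ is a finite sum $\sum_iG_ie^{-\lambda_it}$, where
$\lambda_i>0$ and each $G_i$ has numerical range in the sector
$|\arg z|\leq\pi/k$.
\end{corollary}

\begin{proof}
Such a sum defines a bank with a $k$-cyclic monotone readout. Conversely, let
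$\Gamma=\Gamma_{\mu,f}$ as in Theorem~\ref{thm:cyclic}. Applying
$1-\mathrm d/\mathrm dt$ to the response to $e^{-\tau}\xi$ gives
$g(t)\xi=\int e^{-\lambda t}f(\lambda,\xi)\dd\mu$ for $t>0$. Let $\chi$ be the
characteristic polynomial of $A$. Since $\chi(\mathrm d/\mathrm dt)g=0$, we have
$\chi(-\lambda)f(\lambda,\xi)=0$ almost everywhere. Hence
$g(t)\xi=\sum_ie^{-\lambda_it}\mu(\{\lambda_i\})f(\lambda_i,\xi)$, summed over the
distinct positive roots of $\chi(-\lambda)$. The exponentials are independent, so
each map $\mu(\{\lambda_i\})f(\lambda_i,\cdot)$ is linear. It is also $k$-cyclic
monotone, and we take it as $G_i$.
\end{proof}

For one port, all cycle lengths give the same class, and the potential found in
\cite{CWS} for linear systems exists under monotonicity alone. We write
$\xi^\pm:=\max(\pm\xi,0)$.

\begin{theorem}\label{thm:siso}
Let $m=1$, and let $\Gamma$ be a demicontinuous Hankel operator. The following are
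equivalent.
\begin{enumerate}
\item $\Gamma$ is monotone.
\item $\Gamma$ is cyclic monotone.
\item There are Carleson measures $\mu_+$ and $\mu_-$ such that
\[
\Gamma(u)(t)=\int e^{-\lambda t}\hat u^+\dd\mu_+-\int e^{-\lambda t}\hat u^-\dd\mu_-.
\]
\end{enumerate}
In this case the measures are unique, $\Gamma$ is globally Lipschitz, and $\Gamma$
is the gradient of the convex functional
\[
V(u):=\frac12\ip{u}{\Gamma(u)}
=\frac12\int(\hat u^+)^2\dd\mu_++\frac12\int(\hat u^-)^2\dd\mu_-.
\]
\end{theorem}

\begin{proof}
Assume 1). When $m=1$, the form $\ell$ of Section~\ref{sec:construction} is zero,
so $\Gamma=\Gamma_{\mu,f}$ with $f$ a monotone readout. Then
$f(\lambda,\xi)=f(\lambda,1)\xi^++f(\lambda,-1)\xi^-$, where
$f(\lambda,-1)\leq0\leq f(\lambda,1)$. This gives 3), with
$\mathrm d\mu_\pm:=\pm f(\lambda,\pm1)\dd\mu$.

Assume 3). The functions $\frac12(\xi^\pm)^2$ are convex, with $1$-Lipschitz
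derivatives $\pm\xi^\pm$. By the Carleson property, $V$ is convex and
differentiable, with Lipschitz gradient $\Gamma$. Summing
$V(u_{i+1})-V(u_i)\geq\ip{\Gamma(u_i)}{u_{i+1}-u_i}$ around a cycle gives 2), which
implies 1). Finally, the responses to $\pm e^{-\tau}$ are the Laplace transforms
of $\pm(1+\lambda)^{-1}\dd\mu_\pm$, which proves uniqueness.
\end{proof}

When $\mu_\pm$ are finite, $V$ is an intrinsic storage functional, in the sense of
\cite{CWS}, for the bank with output
$y=\int x_\lambda^+\dd\mu_+-\int x_\lambda^-\dd\mu_-$. Indeed,
\[
\frac{\mathrm d}{\mathrm dt}\,\frac12(x_\lambda^\pm)^2
=\pm x_\lambda^\pm\bar u-\lambda(x_\lambda^\pm)^2\leq\pm x_\lambda^\pm\bar u.
\]
For $\bar u\in L_2(\R)$, the quantities $\int|x_\lambda(t)|\dd\mu_\pm$ are bounded
in $t$. We may therefore integrate in $t$ and $\lambda$, and find that the
increase of $V$ over any bounded time interval is at most the supply
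$\int\bar uy\dd t$.

Theorem~\ref{thm:main} also shows that any nonlinearity must appear as a failure
of differentiability at rest.

\begin{corollary}\label{cor:smooth}
A monotone, demicontinuous Hankel operator which has a linear G\^ateaux derivative
at $u=0$ is linear.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\Gamma(u)=\Gamma(cu)/c$ for all $c>0$. Let $c\to0$.
\end{proof}

The next example shows that these conclusions depend on monotonicity for large
inputs, and cannot be reached by a local argument.

\begin{example}\label{ex:local}
Consider the one-port system
\[
\dot x_1=-x_1+\bar u,\quad\dot x_2=-2x_2+\bar u,\quad y=x_1+x_2+x_1^2.
\]
Its Hankel operator is
$\Gamma(u)(t)=e^{-t}\hat u(1)+e^{-2t}\big(\hat u(2)+\hat u(1)^2\big)$. With
$d_i:=\hat u(i)-\hat w(i)$,
\[
\ip{\Gamma(u)-\Gamma(w)}{u-w}=d_1^2+d_2^2+\big(\hat u(1)+\hat w(1)\big)d_1d_2.
\]
Since $|\hat u(1)|\leq\norm u/\sqrt2$, the operator is monotone on the
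shift-invariant ball $\norm u\leq\sqrt2$. It is smooth and nonlinear. It is not
cyclic monotone on any ball, because the Jacobian of
$(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2+\xi_1^2)$ is not symmetric when $\xi_1\neq0$.
\end{example}

The last example shows that Theorem~\ref{thm:siso} does not extend to several
ports.

\begin{example}
Let $m=2$, and let $\mu$ be the unit mass at $\lambda=1$. If $f$ is the rotation
through $\pi/k$, the bank is $k$-cyclic monotone but not $(k+1)$-cyclic monotone,
by the sector criterion. The readout $f(\xi)=(\xi_1+|\xi_2|,\xi_2)$ is monotone,
and the skew part of its Jacobian differs on the half-planes $\xi_2>0$ and
$\xi_2<0$. Its bank is therefore monotone, but is not the sum of a cyclic monotone
operator and a linear one. Finally, the impulse response
\[
g(t)=e^{-t}\sin t\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\]
has a skew-adjoint Hankel operator. Its poles are not real, so by the proof of
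Corollary~\ref{cor:lti} it is not a bank. The term $L$ in Theorem~\ref{thm:main}
thus cannot be omitted.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have determined all demicontinuous Hankel operators on $L_2$ which are
$k$-cyclic monotone, for each $k$ from $2$ to $\infty$. Monotonicity and time
invariance suffice to produce uncoupled, exponentially decaying modes, up to a
linear skew term. Longer cycles absorb that term and restrict the static
readouts. With one port they add nothing, and a convex potential always exists.

The proof uses inputs of arbitrarily large norm, and Example~\ref{ex:local} shows
that monotonicity on a ball admits further systems. We have not classified these,
nor treated set-valued Hankel operators, which would be needed for elements such
as ideal diodes.

\appendix

\begin{lemma}\label{lem:null}
Let $G_n:\hil\to\hil$ be monotone, with $G_n(x)\weak G(x)$ for every $x$, where
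$G$ is demicontinuous. Suppose that $\alpha_n\in\hil$ satisfy
\[
\ip{G_n(x+c\alpha_n)-G_n(x)}{\alpha_n}\to0
\]
for all $x\in\hil$ and $c\in\R$. Then, for all $x,y\in\hil$,
\[
G_n(x+\alpha_n)-G_n(y+\alpha_n)\weak G(x)-G(y).
\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
g_n(x)&:=\ip{G_n(x)}{\alpha_n},\\
\Delta_n^c(x)&:=G_n(x+c\alpha_n)-G_n(x),\\
q(x,w)&:=\ip{G(x+w)-G(x)}{w}.
\end{align*}
Below, $o(1)$ refers to $n\to\infty$ with everything else fixed. Monotonicity of
$G_n$ at the points $x+c\alpha_n$ and $x+w$ gives
\begin{multline}\label{eq:star}
c\big(g_n(x+w)-g_n(x)\big)+\ip{\Delta_n^c(x)}{w}\\
\leq q(x,w)+o(1).
\end{multline}
Adding this inequality for $w$ and $-w$ gives
\begin{multline*}
c\big(g_n(x+w)+g_n(x-w)-2g_n(x)\big)\\
\leq q(x,w)+q(x,-w)+o(1).
\end{multline*}
As $c$ may be arbitrarily large and of either sign,
\begin{equation}\label{eq:second}
g_n(x+w)+g_n(x-w)-2g_n(x)\to0
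\end{equation}
for all $x,w$. For each integer $N\geq1$, finitely many applications of
\eqref{eq:second} give
\[
N\big(g_n(x\pm w/N)-g_n(x)\big)=\pm\big(g_n(x+w)-g_n(x)\big)+o(1).
\]
Using \eqref{eq:star} with $c=1$ and with $\pm w/N$ in place of $w$, we obtain
\begin{multline*}
\limsup_n\big|g_n(x+w)-g_n(x)+\ip{\Delta_n^1(x)}{w}\big|\\
\leq\max_\pm\big|\ip{G(x\pm w/N)-G(x)}{w}\big|.
\end{multline*}
The right side tends to zero as $N\to\infty$. Hence
\[
\ip{\Delta_n^1(x)}{w}=g_n(x)-g_n(x+w)+o(1),
\]
and likewise at $y$. The points $x$ and $y+w$ have the same midpoint as $x+w$ and
$y$, so \eqref{eq:second} gives $\ip{\Delta_n^1(x)-\Delta_n^1(y)}{w}\to0$. Since
$G_n(x)-G_n(y)\weak G(x)-G(y)$, the result follows.
\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $E$ be a real vector space, $T:E\to E$ a linear map and $K$ a bilinear form on
$E$. Suppose that $K(Pw,Qw)\geq0$ for all $w\in E$ and all $P,Q$ as in
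\eqref{eq:family}. Then $K(w,(I-T)^nw)\geq0$ for all $w\in E$ and $n\geq0$.
\end{lemma}

\begin{proof}
Let $p$ be the symmetric part of $K$. It is positive semidefinite,
$p(T^nw,w)\geq0$ for all $n$, and $p(Tw,w-Tw)\geq0$. The last inequality gives
$p(Tw,Tw)\leq p(w,w)$. So $T$ induces a contraction $\bar T$ on the Hilbert space
obtained from $(E,p)$ by factoring out null vectors and completing. By
Theorem~\ref{thm:dr}, $\bar T$ is self-adjoint and $0\preceq\bar T\preceq I$. In
particular,
\begin{equation}\label{eq:psym}
p(Tw,w')=p(w,Tw'),\qquad p(w,(I-T)^nw)\geq0.
\end{equation}

It remains to treat the skew part of $K$. Let
\[
Z(w,w'):=K(w,Tw')-K(Tw,w').
\]
This form is symmetric, by \eqref{eq:psym}. For any $i,j\geq0$, the form
$K(T^i\cdot,T^j\cdot)$ also satisfies the hypothesis of the lemma. Applying the
first identity in \eqref{eq:psym} to it, with $w'=Tw$, gives
\begin{multline*}
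K(T^{i+2}w,T^jw)+K(T^iw,T^{j+2}w)\\
=2K(T^{i+1}w,T^{j+1}w).
\end{multline*}
The nonnegative numbers $K(T^lw,T^{2n+1-l}w)$, $0\leq l\leq2n+1$, therefore form an
arithmetic progression. With $z:=T^nw$, its two middle terms have mean $p(Tz,z)$
and difference $Z(z,z)$. Nonnegativity of its two end terms gives
\begin{equation}\label{eq:progression}
(n+\tfrac12)|Z(z,z)|\leq p(Tz,z),\qquad z\in T^nE.
\end{equation}
By the case $n=0$ and polarization, $Z$ is continuous for the seminorm
$|z|_*:=p(Tz,z)^{1/2}$. For $n\geq1$, the subspace $T^nE$ is dense in $E$ for this
seminorm: indeed $w-(I-T^n)^Nw\in T^nE$, and the spectral theorem gives
\[
|(I-T^n)^Nw|_*^2\leq p(w,w)\max_{0\leq s\leq1}s(1-s^n)^{2N}\to0
\]
as $N\to\infty$. Thus \eqref{eq:progression} holds for all $z\in E$ and all $n$,
and so $Z=0$. It follows that $K(w,T^jw)=K(T^jw,w)=p(w,T^jw)$ for all $j$, and the
inequality in \eqref{eq:psym} completes the proof.
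\end{proof}

A set $\mathcal G\subseteq\R^m\times\R^m$ is \emph{monotone} if
$(y-y')\tran(\xi-\xi')\geq0$ for all $(\xi,y),(\xi',y')\in\mathcal G$. Its
\emph{domain} is its projection onto the first factor. The next lemma is standard,
and we include the short proof.

\begin{lemma}\label{lem:dense}
Let $\mathcal G$ be monotone with dense domain, and let $M$ be the set of all
$(\xi,y)$ such that $(y-y')\tran(\xi-\xi')\geq0$ for every
$(\xi',y')\in\mathcal G$. Then $M$ is closed, has domain $\R^m$, and is the only
maximal monotone set containing $\mathcal G$.
\end{lemma}

\begin{proof}
Let $(\xi_n,y_n)\in\mathcal G$ with $\xi_n\to\xi$. If $y_n$ were unbounded, a
subsequence of $y_n/|y_n|$ would converge to a unit vector $d$ with
$d\tran(\xi-\xi')\geq0$ for a dense set of $\xi'$, which is impossible. Hence the
closure of $\mathcal G$ has domain $\R^m$. It is contained in $M$, which is closed.

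Given $(\xi_1,y_1),(\xi_2,y_2)\in M$, choose $((\xi_1+\xi_2)/2,y_*)$ in the closure
of $\mathcal G$. Then $(y_1-y_*)\tran(\xi_1-\xi_2)\geq0$ and
$(y_*-y_2)\tran(\xi_1-\xi_2)\geq0$. Adding these shows that $M$ is monotone. By
definition, it contains every monotone set which contains $\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $M$ be a monotone set with domain $\R^m$, such that $(0,0)\in M$ and
$\theta M=M$ for all $\theta>0$. Then $\varphi(\xi):=\xi\tran y$, for
$(\xi,y)\in M$, is well defined, nonnegative and positively homogeneous of degree
two. Suppose also that $(\pm e_j,y_j^\pm)\in M$, with
$e_i\tran y_j^+=e_j\tran y_i^+$ for all $i,j$, and let
$a:=\sum_j(\varphi(e_j)+\varphi(-e_j))$. Then $|y|\leq30ma|\xi|$ for all
$(\xi,y)\in M$.
\end{lemma}

\begin{proof}
If $(\xi,y),(\xi,y')\in M$, then $(\theta-1)(\theta y'-y)\tran\xi\geq0$ for all
$\theta>0$. Letting $\theta\to1$ from both sides gives $\xi\tran y=\xi\tran y'$.
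The other properties of $\varphi$ are immediate.

For $i\neq j$ and signs $\epsilon,\epsilon'$, monotonicity gives
\[
\epsilon\,e_i\tran y_j^{\epsilon'}+\epsilon'e_j\tran y_i^{\epsilon}
\leq\varphi(\epsilon e_i)+\varphi(\epsilon'e_j)\leq a.
\]
The four left sides sum to zero, so each has absolute value at most $3a$. The
choice $\epsilon=\epsilon'=+$ and the symmetry assumption give
$|e_i\tran y_j^+|\leq3a/2$. The choice $\epsilon=+$, $\epsilon'=-$ then gives
$|e_i\tran y_j^-|\leq9a/2$. Also $|e_j\tran y_j^\pm|\leq a$, so
$|y_j^\pm|_\infty\leq5a$.

Let $(\xi,y)\in M$ with $|\xi|_1\leq1/2$, and choose $j$ and $\epsilon$ with
$\epsilon e_j\tran y=|y|_\infty$. By monotonicity,
\[
\tfrac12|y|_\infty\leq y\tran(\epsilon e_j-\xi)
\leq(y_j^\epsilon)\tran(\epsilon e_j-\xi)\leq\tfrac{15}2a.
\]
Scaling gives $|y|_\infty\leq30a|\xi|_1$ on all of $M$, and the stated bound
follows by comparing norms.
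\end{proof}

\end{document}
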